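\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{One Projection Inequality For The Penalty \& Augmented Kaczmarz Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Morshed's linear convergence theorems for the
\textit{Randomized Penalty Kaczmarz} (RPK) and \textit{Randomized Augmented
Kaczmarz} (RAK) methods, applied to \textit{Linear System} (LS) and
\textit{Linear Feasibility} (LF) problems. The multiplier in RAK only shifts
the point that is projected, and the effect of a shift is found by completing
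one square. The resulting inequality gives all four convergence bounds with
their original constants. It needs no case distinction, no sets of active
indices and no sign condition on the multiplier.
\end{abstract}

\begin{keyword}
Randomized Kaczmarz \sep Linear Feasibility \sep Augmented Lagrangian \sep
Relaxed Projection \sep Linear Convergence
\MSC[2010] 65F10 \sep 65K05 \sep 90C05
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Let $A\in\R^{m\times n}$ have rows $a_1^T,\dots,a_m^T$, and let $b\in\R^m$.
This note concerns the two problems
\[
 \textbf{LS:}\quad Ax=b, \qquad\qquad \textbf{LF:}\quad Ax\le b .
\]
The method of Kaczmarz \cite{kaczmarz} treats one constraint at a time.
Strohmer and Vershynin \cite{sv} proved a linear rate for LS when the constraint
is drawn at random. Leventhal and Lewis \cite{ll} extended this to LF and,
locally, to regular intersections of convex sets; see also \cite{nrp}.
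Morshed \cite{morshed} replaced the projection by a penalty step (RPK) or an
augmented Lagrangian step (RAK), and proved linear convergence of both methods
for both problems. The sequel \cite{als} treats general sketches of linear
equations by matrix identities and eigenvalue estimates.

The analysis in \cite{morshed} consists of four computations, one for each
method and problem. In the longest, RAK for LF, the formula for the multiplier
is substituted into a Lyapunov function and summed over the rows. The positive
parts are then removed by comparing two sets of indices, which are nested when
the multiplier is nonnegative. We replace all four computations by
Lemma~\ref{lem:shift}.

The methods, the Lyapunov functions and the rates below are those of
\cite{morshed}. Averaging a one-step estimate against an error bound is the
argument of \cite{sv,ll}, and reading a multiplier as a shift is classical
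\cite{powell,rockafellar}. Our contribution is the observation that, in this
form, the one-step estimate for RAK is as easy as the one for an ordinary
relaxed projection.

\paragraph{Kaczmarz Projections for LS \& LF}
As in the convergence analysis of \cite{morshed}, the problem is consistent and
$\|a_i\|=1$ for all $i$. The sampling probabilities $\|a_i\|^2/\|A\|_F^2$ then
equal $1/m$, and each iteration draws its index $i$ independently of the past.
Let $\X_i$ be the hyperplane or half-space defined by the $i$th constraint, and
let $\X=\bigcap_i\X_i$. Write $\Pj_C$ for the projection onto a nonempty closed
convex set $C$, and $d(\cdot,C)$ for the distance to $C$. The Kaczmarz step is
$x_{k+1}=\Pj_{\X_i}(x_k)$, where
\begin{equation}
\label{eq:proj}
 x-\Pj_{\X_i}(x)=e(a_i^Tx-b_i)\,a_i, \qquad
 e(t)=\begin{cases} t, & \textbf{LS},\\ t^+=\max\{t,0\}, & \textbf{LF}.\end{cases}
\end{equation}
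We use the standard obtuse angle property of projections:
\begin{equation}
\label{eq:obtuse}
 \langle u-\Pj_C(u),\,y-\Pj_C(u)\rangle\le 0
 \qquad\text{for all } u\in\R^n,\ y\in C .
\end{equation}

\section{Lagrangian Penalty Steps as Projections}
\label{sec:methods}

We recall Algorithms 1 and 2 of \cite{morshed} and rewrite them by means of
\eqref{eq:proj}. Fix a penalty $\rho>0$ and put
\[
 \theta=\frac{\rho}{1+\rho}\in(0,1), \qquad\text{so that}\qquad
 \frac{\theta}{\rho}=1-\theta .
\]

\paragraph{Penalty Kaczmarz Method}
From any $x_0\in\R^n$, RPK iterates
$x_{k+1}=x_k-\theta\,e(a_i^Tx_k-b_i)\,a_i$. This is the relaxed projection
\begin{equation}
\label{eq:rpk}
 x_{k+1}=x_k-\theta q, \qquad q=x_k-\Pj_{\X_i}(x_k).
\end{equation}

\subsection{Randomized Augmented Kaczmarz (RAK)}

From any $x_0\in\R^n$ and any $z_0\in\R$, RAK iterates
\[
 z_{k+1}=\theta\,e\Big(a_i^Tx_k-b_i+\frac{z_k}{\rho}\Big), \qquad
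 x_{k+1}=x_k-z_{k+1}a_i .
\]
With $h=(z_k/\rho)\,a_i$, the argument of $e$ is $a_i^T(x_k+h)-b_i$. Hence
\begin{equation}
\label{eq:rak}
 x_{k+1}=x_k-\theta q, \qquad z_{k+1}a_i=\theta q, \qquad
 q=x_k+h-\Pj_{\X_i}(x_k+h).
\end{equation}
Thus RAK makes the move of RPK, computed at $x_k+h$ instead of $x_k$.

\section{Convergence Theory}
\label{sec:conv}

We first fix the constants that appear in the theorems. Let
$\lambda_{\min}^+(A^TA)$ be the smallest nonzero eigenvalue of $A^TA$. For LF,
let $L$ be a Hoffman constant \cite{hoffman}, that is, any $L>0$ such that
$d(x,\X)\le L\|(Ax-b)^+\|$ for all $x$ (Remark~\ref{rem:hoffman} recalls why one
exists). Set
\[
 \textbf{LS:}\quad \mu=\frac{\lambda_{\min}^+(A^TA)}{m}, \qquad\qquad
 \textbf{LF:}\quad \mu=\frac{1}{mL^2}.
\]
By \eqref{eq:proj}, the sum $\sum_i d(x,\X_i)^2$ equals $\|(Ax-b)^+\|^2$ for LF.
For LS it equals $\|A(x-\Pj_\X(x))\|^2$, where $x-\Pj_\X(x)\perp\ker A$. So in
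both problems the average $\E_i$ over the index satisfies
\begin{equation}
\label{eq:eb}
 \E_i\big[d(x,\X_i)^2\big]\ \ge\ \mu\, d(x,\X)^2
 \qquad\text{for all } x\in\R^n .
\end{equation}
Since $d(x,\X_i)\le d(x,\X)$, taking any $x\notin\X$ shows that $\mu\le1$.

For LS, put $x^*=\Pj_\X(x_0)$. Every step is parallel to a row of $A$, hence
orthogonal to the affine space $\X$. Therefore $\Pj_\X(x_k)=x^*$ and
\begin{equation}
\label{eq:ls}
 \textbf{LS:}\quad d(x_k,\X)=\|x_k-x^*\| \qquad\text{for all } k .
\end{equation}
From now on the two problems need not be distinguished.

For $h=0$ the next lemma is the classical estimate for a relaxed projection
(see, e.g., \cite{bb}). It shows that a shift $h$ costs only $\theta\|h\|^2$,
whatever its direction.

\begin{lemma}
\label{lem:shift}
Let $C\subseteq\R^n$ be closed and convex, $y\in C$, $x,h\in\R^n$ and
$\theta\ge0$. Then $q=x+h-\Pj_C(x+h)$ satisfies
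\[
 \|x-\theta q-y\|^2+\theta(1-\theta)\|q\|^2
 \ \le\ \|x-y\|^2-\theta\,d(x,C)^2+\theta\|h\|^2 .
\]
\end{lemma}

\begin{proof}
Let $p=\Pj_C(x+h)$. The left side equals
$\|x-y\|^2+\theta\big(\|q\|^2-2\langle q,x-y\rangle\big)$. By \eqref{eq:obtuse}
and $q-(x-p)=h$,
\[
 \|q\|^2-2\langle q,x-y\rangle
 \ \le\ \|q\|^2-2\langle q,x-p\rangle
 \ =\ \|h\|^2-\|x-p\|^2 .
\]
Finally, $\|x-p\|\ge d(x,C)$ because $p\in C$.
\end{proof}

We apply the lemma with $C=\X_i$, $x=x_k$ and $y=\Pj_\X(x_k)$. Then
$\|x-y\|=d(x_k,\X)$ and $\|x_{k+1}-y\|\ge d(x_{k+1},\X)$.

\begin{theorem}
\label{th:rpk}
For LS and for LF, the RPK iterates satisfy, for all $k\ge0$,
\[
 \E\big[d(x_{k+1},\X)^2\big]\le
 \Big(1-\frac{\rho(\rho+2)}{(1+\rho)^2}\,\mu\Big)^{k+1}\E\big[d(x_0,\X)^2\big].
\]
\end{theorem}

\begin{proof}
In \eqref{eq:rpk} we have $h=0$ and $\|q\|=d(x_k,\X_i)$, so
Lemma~\ref{lem:shift} gives
\[
 d(x_{k+1},\X)^2\le d(x_k,\X)^2-\theta(2-\theta)\,d(x_k,\X_i)^2 .
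\]
Here $\theta(2-\theta)=\rho(\rho+2)/(1+\rho)^2$. Average over $i$ using
\eqref{eq:eb}, take full expectations, and induct on $k$.
\end{proof}

For RAK, the Lyapunov function of \cite{morshed} is
\[
 \U_k=d(x_k,\X)^2+\frac{z_k^2}{\rho}.
\]
For LS, \eqref{eq:ls} identifies it with the function
$\V_k=\|x_k-x^*\|^2+z_k^2/\rho$ used there.

\begin{theorem}
\label{th:rak}
For LS and for LF, the RAK iterates satisfy, for all $k\ge0$,
\[
 \E[\U_{k+1}]\le\Big(1-\frac{\rho}{1+\rho}\,\mu\Big)^{k+1}\E[\U_0].
\]
\end{theorem}

\begin{proof}
In \eqref{eq:rak} we have $\theta(1-\theta)\|q\|^2=z_{k+1}^2/\rho$ and
$\theta\|h\|^2=(1-\theta)z_k^2/\rho$, so Lemma~\ref{lem:shift} gives
\begin{equation}
\label{eq:step}
 d(x_{k+1},\X)^2+\frac{z_{k+1}^2}{\rho}
 \ \le\ d(x_k,\X)^2-\theta\,d(x_k,\X_i)^2+(1-\theta)\frac{z_k^2}{\rho}.
\end{equation}
By \eqref{eq:eb} and $\mu\le1$, averaging over $i$ yields
$\E_i[\U_{k+1}]\le(1-\theta\mu)\,\U_k$. Take full expectations and induct
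on $k$.
\end{proof}

In view of \eqref{eq:ls} and $\lambda^+_{\min}(A^TA)\ge\lambda_{\min}(A^TA)$,
these statements contain all four bounds of Theorems 2 and 3 in \cite{morshed}.
The use of the smallest nonzero eigenvalue, as in \cite{ll,als}, keeps the LS
bounds informative when $A$ has a kernel.

\begin{remark}
Since $\mu>0$, both methods converge in the sense of \cite{morshed}:
$\E[d(x_k,\X)^2]\to0$, and for RAK also $\E[z_k^2]\to0$. They converge almost
surely as well. The step length $\|x_{k+1}-x_k\|$ is at most $d(x_k,\X)$ for RPK
and equals $|z_{k+1}|$ for RAK. By the theorems and the Cauchy--Schwarz
inequality, $\sum_k\big(\|x_{k+1}-x_k\|+d(x_k,\X)\big)$ has finite expectation.
Hence, almost surely, $x_k$ tends to a point of $\X$ and $z_k\to0$.
\end{remark}

\begin{remark}
The proof also covers the adaptive penalties $\rho_{k+1}=c\rho_k$, $c\ge1$, of
\cite{morshed}. Put $\theta_k=\rho_k/(1+\rho_k)$ and
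$\U_k=d(x_k,\X)^2+z_k^2/\rho_k$. Inequality \eqref{eq:step} holds with $\rho_k$
and $\theta_k$, and its left side equals
$\U_{k+1}+\frac{c-1}{c\rho_k}z_{k+1}^2\ge\U_{k+1}$. Therefore
\[
 \E[\U_{k+1}]\le\E[\U_0]\prod_{j=0}^{k}(1-\theta_j\mu).
\]
Theorem~\ref{th:rpk} extends in the same way, with the factors
$1-\theta_j(2-\theta_j)\mu$.
\end{remark}

\begin{remark}
\label{rem:hoffman}
The proofs use only the inequality that defines $L$. The existence of $L$ is
Hoffman's theorem \cite{hoffman}, which \cite{morshed} quotes without proof. For
completeness we recall a standard argument. Let $x\notin\X$, $y=\Pj_\X(x)$ and
$v=x-y$. By the Karush--Kuhn--Tucker conditions, $v$ is a nonnegative
combination of rows active at $y$, and by Carath\'eodory's theorem for cones
these rows can be chosen linearly independent. If $J$ indexes them, then
$v=A_J^Tw$ with $w\ge0$ and $A_Jy=b_J$. Let $\sigma>0$ be the minimum of the
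smallest singular value of $A_J^T$ over all nonempty linearly independent sets
of rows. Then
\[
 \|v\|^2=w^T(A_Jx-b_J)\le\|w\|\,\|(Ax-b)^+\|
 \le\sigma^{-1}\|v\|\,\|(Ax-b)^+\| ,
\]
so $L=1/\sigma$ is admissible.
\end{remark}

\section{Conclusion}

The convergence bounds for RPK and RAK, on both LS and LF problems, follow from
one inequality for the projection of a shifted point. Its two terms
$\theta(1-\theta)\|q\|^2$ and $\theta\|h\|^2$ account exactly for the new and
the old multiplier, which explains the weight $1/\rho$ in the Lyapunov function.
The inequality holds for each sampled constraint and every shift. In particular,
the LF bound for RAK holds for every real $z_0$, whereas the argument in
\cite{morshed} uses $z_0\ge0$.

\end{document}
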